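# The evaluation complexity of mixed variational inequalities with increasing Lipschitz mappings in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed variational inequalities in a box of $\mathbb R^n$, $n\ge2$, with an increasing cost mapping $F$, a lower semicontinuous function $g$ and a compact feasible set $C$. Under further assumptions on $F$, $g$ and $C$, Thang, Le and Thuy reduced this problem to monotonic optimization in $n+1$ variables. We give an exact reduction to $n-1$ variables without those assumptions. For fixed $n$ and $L$-Lipschitz $F$, the resulting algorithm finds an $\varepsilon$-solution, or proves unsolvability, with $O((L/\varepsilon)^{n-1})$ evaluations of $F$ and exactly solved subproblems. If $C$ and $g$ are also convex, a second algorithm needs $O((L/\varepsilon)^{n-2})$ evaluations for $n\ge3$ and $O(\log^2(L/\varepsilon))$ for $n=2$. All three evaluation bounds are optimal, even among randomized algorithms. As an application, we answer a question of Hollender, Lawrence and Segal-Halevi on approximate roots.

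**Keywords:** Mixed variational inequality, increasing mapping, branch-reduce-and-bound, oracle complexity

**MSC Classification:** 65K15, 47J20, 90C26, 90C60

## 1 Introduction

Vectors are ordered componentwise, and $x\ll y$ means that $x_i<y_i$ for every $i$. We write $[p,q]=\{x\mid p\le x\le q\}$, $\mathbf 1=(1,\dots,1)$, $e^i$ for the $i$-th unit vector and $|\cdot|$ for the Euclidean norm. The dimension $n\ge2$ is fixed, and the constants in $O$, $\Omega$, $\Theta$ depend only on $n$. Given a nonempty compact subset $C$ of a box $[u,v]$, a mapping $F:[u,v]\to\mathbb R^n$ and a function $g:C\to\mathbb R$, we study the problem

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in C. \tag{MVI}$$

Nonconvex instances arise in oligopoly models with nonconvex costs [1, 2]. They need not have a solution.

Thang, Le and Thuy [3] treated the case where $F$ is increasing, that is, $F(x)\le F(y)$ whenever $x\le y$. Their main result [3, Theorem 5] transforms (MVI) into a monotonic optimization problem, in the sense of Tuy [4], with $n+1$ variables. It assumes that $F$ is non-negative and upper semicontinuous, that $g$ is increasing, continuous and non-negative, that a solution exists, and that

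$$C=\{x\in[u,v]\mid r(x)\le0\le h(x)\} \tag{1}$$

with increasing semicontinuous $r$ and $h$. They then adapt the branch-reduce-and-bound method of [5] and give a convergence theorem without a rate [3, Theorem 8]. Global methods for other non-monotone or nonconvex equilibrium problems appear in [6, 7].

Sharp rates are known for related problems without order structure. An $\varepsilon$-root of an $L$-Lipschitz mapping that has a root costs $\Theta((L/\varepsilon)^n)$ evaluations [8], and an approximate Brouwer fixed point costs $\Theta((L/\varepsilon)^{n-1})$ [9–11]. The closest work with order structure is that of Hollender, Lawrence and Segal-Halevi [12] on roots in a box. Under sign conditions on the faces, they obtain $O(\log^2(L/\varepsilon))$ in the plane, and a polylogarithmic bound in every fixed dimension if $F_i$ is *decreasing* in $x_j$ for $j\ne i$. They leave the increasing case open for $n\ge3$. When one sign condition is missing, they prove a lower bound $\Omega(L/\varepsilon)$.

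In this paper $F$ is increasing, $g$ is any lower semicontinuous function and $C$ is any nonempty compact set. We replace the reduction of [3] by an exact reduction to $n-1$ variables (Theorem 3) and by a corresponding rule for deleting boxes (Theorem 5). Neither needs solvability or continuity of $F$. For solvable instances with $L$-Lipschitz $F$, we then determine the number of evaluations of $F$ needed to bring the gap function down to $\varepsilon$, as $L/\varepsilon\to\infty$.

| Data | Evaluations | Theorems |
|---|---|---|
| general $C$ and $g$ | $\Theta((L/\varepsilon)^{n-1})$ | 8, 17(i) |
| convex $C$ and $g$, $n\ge3$ | $\Theta((L/\varepsilon)^{n-2})$ | 13, 17(ii) |
| convex $C$ and $g$, $n=2$ | $\Theta(\log^2(L/\varepsilon))$ | 13, 17(iii) |

Our algorithms are deterministic. The number of auxiliary minimization problems they solve obeys the same upper bounds, and, as in [3], these problems are assumed to be solved exactly. The lower bounds allow randomization and complete knowledge of $C$ and $g$. The first two hold already under the hypotheses of [3].

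The idea that an order structure is worth one dimension comes from competitive dynamical systems. Hirsch [13] proved such a reduction for their limit sets, and Smale [14] showed that arbitrary dynamics of one dimension less can be embedded. Our lower bounds use Smale's embedding and the query bounds of [11, 15]. The convex algorithm uses divide and conquer as in [10]. The main new tools are the deletion rule and a multiscale line search with constant amortized cost (Lemma 11).

Section 2 contains the reductions, and Section 3 the algorithm for general data. Section 4 treats convex data, Section 5 proves the lower bounds, and Section 6 gives two applications.

## 2 Dimension reduction approach

Substituting $u_i+(v_i-u_i)x_i$ for $x_i$ and multiplying $F_i$ by $v_i-u_i$, we may take the box to be $I=[0,1]^n$. Our standing assumptions are the following.

- **(B1)** $F:I\to\mathbb R^n$ is increasing.
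- **(B2)** $C\subseteq I$ is nonempty and compact, and $g:C\to\mathbb R$ is lower semicontinuous.

Let $S$ be the solution set of (MVI). For $w\in\mathbb R^n$ and a box $B\subseteq I$, put

$$m(w,B):=\min\{\langle w,y\rangle+g(y)\mid y\in C\cap B\}, \tag{2}$$

with value $+\infty$ if $C\cap B=\emptyset$. A *subproblem* consists in computing this value and, when it is finite, a minimizer. For $x\in C$, put

$$\Gamma(w,x):=\langle w,x\rangle+g(x)-m(w,I),\qquad \gamma(x):=\Gamma(F(x),x).$$

Thus $\gamma\ge0$ is the usual gap function, and $S=\{x\in C\mid\gamma(x)=0\}$.

**Definition 1** *A point $x\in C$ is an $\varepsilon$-solution if $\gamma(x)\le\varepsilon$. The mapping $F$ is $L$-Lipschitz if $\|F(x)-F(y)\|_1\le L\|x-y\|_\infty$ for all $x,y\in I$.*

**Lemma 2** *For $x\in C$ and $w,w'\in\mathbb R^n$, we have $|\Gamma(w,x)-\Gamma(w',x)|\le\|w-w'\|_1$.*

*Proof* We have $\Gamma(w,x)=\max_{y\in C}\{\langle w,x-y\rangle+g(x)-g(y)\}$, and $\|x-y\|_\infty\le1$ for $y\in C$. □

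For $z$ in the hyperplane $\mathbf 1^\perp$, let $S_z$ be the solution set of the one-dimensional problem obtained from (MVI) by replacing $C$ with $C\cap(z+\mathbb R\mathbf 1)$. Let $D:=\{z\in\mathbf 1^\perp\mid S_z\ne\emptyset\}$.

**Theorem 3** *Assume (B1) and (B2). For each $z\in D$, the function $\gamma$ takes a single value $\psi(z)$ on $S_z$. Problem (MVI) is solvable if and only if the problem in $n-1$ variables*

$$\min\{\psi(z)\mid z\in D\} \tag{RP}$$

*attains the value $0$. In that case $S$ is the union of the sets $S_z$ over the optimal solutions $z$ of (RP).*

*Proof* Let $x,x'\in S_z$ be distinct, say $x\ll x'$. Adding their defining inequalities gives $\langle F(x')-F(x),x'-x\rangle\le0$. Since $F(x')\ge F(x)$ and $x'\gg x$, this forces $F(x')=F(x)=:w$. Both points minimize $\langle w,\cdot\rangle+g$ on $C\cap(z+\mathbb R\mathbf 1)$, so $\gamma(x)=\gamma(x')$.

If $\psi(z)=0$, then $S_z\subseteq S$. Conversely, if $x^*\in S$ has projection $z$ on $\mathbf 1^\perp$, then $x^*\in S_z$ and $\psi(z)=0$. As $\psi\ge0$, the claims follow. □

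Problem (RP) need not be a monotonic program. To compute with it, we need a version of the same argument for boxes. For boxes $A=[p,q]$ and $B=[p',q']$ in $I$, write $A\ll B$ if $q\ll p'$.

**Lemma 4** *Let $A=[p,q]\ll B=[p',q']$ both meet $C$, let $c\in[q,p']$, and put $w=F(c)$.*

(i) *If $m(w,A)\ne m(w,B)$, the box with the larger value contains no solution.*

(ii) *If $m(w,A)=m(w,B)$ and $x^*\in S\cap(A\cup B)$, then $F(x^*)=w$ and $m(w,A)=m(w,B)=m(w,I)$.*

*Proof* Let $x^*\in S\cap A$, and let $y$ attain $m(w,B)$. Then

$$m(w,B)-m(w,A)\ge\langle w,y-x^*\rangle+g(y)-g(x^*)\ge\langle w-F(x^*),y-x^*\rangle\ge0,$$

because $w\ge F(x^*)$ and $y\gg x^*$. If the left side is zero, then $w=F(x^*)$. In that case $x^*$ attains $m(w,I)$, so $m(w,A)=m(w,I)$.

For $x^*\in S\cap B$, exchange $A$ and $B$. Now $w\le F(x^*)$ and $y\ll x^*$, and the same chain of inequalities applies. □

**Theorem 5** *Assume (B1) and (B2). Let $B_1\ll B_2\ll B_3$ be boxes meeting $C$, with $B_2=[p,q]$. Put $w^-=F(p)$ and $w^+=F(q)$. Delete one box by the first applicable rule below.*

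(a) *If $m(w^-,B_1)\ne m(w^-,B_2)$, delete the one of $B_1,B_2$ with the larger value.*

(b) *If $m(w^+,B_2)\ne m(w^+,B_3)$, delete the one of $B_2,B_3$ with the larger value.*

(c) *If $w^-\ne w^+$, delete $B_2$.*

(d) *Otherwise, delete $B_1$.*

*If one of the three boxes contains a solution of (MVI), then so does one of the two remaining boxes.*

*Proof* In cases (a) and (b), the deleted box contains no solution by Lemma 4(i). In case (c), a solution $x^*\in B_2$ would satisfy both $F(x^*)=w^-$ and $F(x^*)=w^+$ by Lemma 4(ii), which is impossible.

In case (d), $F$ equals $w:=w^-=w^+$ on all of $B_2$, by (B1). If $B_1$ contains a solution, Lemma 4(ii) gives $m(w,B_2)=m(w,I)$. A point $y$ attaining $m(w,B_2)$ then has $F(y)=w$ and $\gamma(y)=0$. So $B_2$ contains a solution too. □

**Remark 6** The hypotheses of [3, Theorem 5] imply (B1) and (B2). We do not use that theorem, but we note that its constant $V$ should be read as $\langle F(v),v\rangle+g(v)$. With the printed value, the monotonic program is infeasible for $F\equiv1$, $g\equiv0$ and $C=[u,v]=[2,3]$. □

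## 3 Branch-reduce-and-bound algorithm

### 3.1 Bounding operation

For a box $B=[p,q]$ meeting $C$, let $x^B$ attain $m(F(p),B)$, and put

$$\mu(B):=m(F(p),B)-m(F(p),I),\qquad\omega(B):=\|F(q)-F(p)\|_1.$$

**Proposition 7** *If $\mu(B)>\omega(B)$, then $B$ contains no solution. Otherwise $\gamma(x^B)\le2\omega(B)$.*

*Proof* By (B1), $\|F(x)-F(p)\|_1\le\omega(B)$ on $B$. Lemma 2 gives $|\gamma(x)-\Gamma(F(p),x)|\le\omega(B)$ on $C\cap B$. The minimum of $\Gamma(F(p),\cdot)$ on this set is $\mu(B)$, and it is attained at $x^B$. □

### 3.2 Branching process

At iteration $k$, every surviving cube is divided into $2^n$ equal cubes, which have side $2^{-k}$. Two dyadic cubes of this size lie on the same *diagonal* if they differ by a multiple of $2^{-k}\mathbf 1$. Each diagonal has exactly one cube whose lower corner has a zero coordinate. Hence there are at most $n2^{k(n-1)}$ diagonals.

### 3.3 Reduction

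Suppose that five surviving cubes lie on one diagonal. In increasing order, the first, third and fifth satisfy $B_1\ll B_2\ll B_3$, so Theorem 5 deletes one of them. The two values of $F$ that it requires are already known from the bounding operation.

### 3.4 Algorithm

**Algorithm 1**

**Initialization.** Set $\Xi_0:=\{I\}$ and $k:=1$.

**Step 1.** Divide each cube of $\Xi_{k-1}$ into $2^n$ equal cubes. Let $\Xi_k$ consist of those that meet $C$.

**Step 2.** Delete from $\Xi_k$ each cube with $\mu(B)>\omega(B)$.

**Step 3.** While some diagonal contains at least five cubes of $\Xi_k$, delete one as in Section 3.3.

**Step 4.** If $\Xi_k=\emptyset$, stop and report that $S=\emptyset$. Otherwise put $x^k:=x^B$, where $B\in\Xi_k$ minimizes $\omega(B)$. Increase $k$ by one and return to Step 1.

**Theorem 8** *Assume (B1) and (B2). Algorithm 1 has the following properties.*

(i) *We have $|\Xi_k|\le4n2^{k(n-1)}$. The first $k$ iterations use at most $32n2^{k(n-1)}$ evaluations of $F$ and $96n2^{k(n-1)}$ subproblems.*

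(ii) *If $S\ne\emptyset$, then for every $k$ some cube of $\Xi_k$ contains a solution.*

(iii) *Every cluster point of $\{x^k\}$ at which $F$ is continuous solves (MVI). For continuous $F$, the algorithm stops if and only if $S=\emptyset$.*

(iv) *If $F$ is $L$-Lipschitz, then $\gamma(x^k)\le2L2^{-k}$. For $0<\varepsilon\le L$, the algorithm finds an $\varepsilon$-solution or correctly reports $S=\emptyset$ within $32n(4L/\varepsilon)^{n-1}$ evaluations and $96n(4L/\varepsilon)^{n-1}$ subproblems.*

*Proof* (i) After Step 3 each diagonal has at most four cubes, which gives the bound on $|\Xi_k|$. Iteration $j$ therefore creates at most $2^n\cdot4n2^{(j-1)(n-1)}=8n2^{j(n-1)}$ cubes. Since $n\ge2$, the first $k$ iterations create at most $16n2^{k(n-1)}$ cubes. Each costs at most two evaluations and two subproblems in Steps 1 and 2. Its deletion in Step 3 costs at most four further subproblems.

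(ii) This follows by induction from Proposition 7 and Theorem 5.

(iii) Let $x^k\to\bar x$ along a subsequence, with $F$ continuous at $\bar x$. Then $\bar x\in C$. The corners of the cubes $B_k$ selected in Step 4 also tend to $\bar x$, so $\omega(B_k)\to0$. Lemma 2 and Proposition 7 give

$$\Gamma(F(\bar x),x^k)\le2\omega(B_k)+\|F(x^k)-F(\bar x)\|_1\to0.$$

As $\Gamma(F(\bar x),\cdot)$ is lower semicontinuous, $\gamma(\bar x)=0$. The second claim follows from the first, from (ii), and from the compactness of $C$.

(iv) We have $\omega(B)\le L2^{-k}$ for $B\in\Xi_k$. Apply Proposition 7, and then (i) and (ii) with $k=\lceil\log_2(2L/\varepsilon)\rceil$, for which $2^k<4L/\varepsilon$. □

**Remark 9** Algorithm 1 does not use $L$, and parts (i) and (ii) need no continuity of $F$. Part (iii) assumes continuity at the cluster point, whereas [3, Theorem 8] is stated for upper semicontinuous $F$. The proof given there, however, uses lower semicontinuity of a constraint containing $\langle F(x),x\rangle$, which upper semicontinuity of $F$ does not provide. □

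## 4 Algorithm for the convex case

In this section $C$ and $g$ are convex, and $F$ is $L$-Lipschitz with $L$ known. Dividing $F$, $g$ and $\varepsilon$ by $L$, we take $L=1$. We extend $F$ to $\mathbb R^n$ by composing it with the coordinatewise projection $\Pi$ onto $I$. The extension is increasing and $1$-Lipschitz.

Put $d=n-1$. Choose orthonormal coordinates $x=(z,t)\in\mathbb R^d\times\mathbb R$ with $t=\langle x,\mathbf 1\rangle/\sqrt n$. The order and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ still refer to the original coordinates. Points of $I$ satisfy $|z|\le\sqrt n/2$ and $0\le t\le\sqrt n$.

### 4.1 Residual estimate

Define the proximal point and the usual residual by

$$y(x):=\arg\min_{y\in C}\Big\{\langle F(x),y\rangle+g(y)+\tfrac32|y-x|^2\Big\},\qquad R(x):=x-y(x). \tag{3}$$

Write $R(x)=(a(x),b(x))\in\mathbb R^d\times\mathbb R$. The optimality condition for (3) is

$$\langle F(x)-3R(x),y'-y(x)\rangle+g(y')-g(y(x))\ge0\quad\forall y'\in C. \tag{4}$$

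The point $y(x)$ is the image of $x-F(x)/3$ under a nonexpansive proximal mapping. Hence $R$ is $3$-Lipschitz in the Euclidean norm. Since $y(x)\in I$, we also have

$$b(z,0)\le0\le b(z,\sqrt n),\qquad|a(z,t)-z|\le\sqrt n/2. \tag{5}$$

**Lemma 10** *Let $x=(z,t)$ and $x'=(z',t')$ satisfy $t'>t$ and $t'-t\ge2\sqrt n\,|z'-z|$. Then*

$$b(x')-b(x)\ge\frac{\|F(x')-F(x)\|_1}{12\sqrt n}-\frac{|z'-z|^2}{2(t'-t)}.$$

*Proof* Let $\Delta$ denote the value at $x'$ minus the value at $x$. Every original coordinate of $\Delta x$ lies between $\Delta t/(2\sqrt n)$ and $3\Delta t/(2\sqrt n)$. Thus $\Delta F\ge0$ and $\|\Delta F\|_1\le3\Delta t/(2\sqrt n)$, so that

$$\langle\Delta F,\Delta x\rangle\ge\frac{\Delta t}{2\sqrt n}\|\Delta F\|_1\ge\tfrac13|\Delta F|^2. \tag{6}$$

Adding (4) at $x$ and at $x'$ gives $\langle\Delta F-3\Delta R,\Delta x-\Delta R\rangle\le0$. Using $\langle\Delta F,\Delta R\rangle\le\frac16|\Delta F|^2+\frac32|\Delta R|^2$ and (6), we obtain

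$$3\langle\Delta R,\Delta x\rangle\ge\langle\Delta F,\Delta x\rangle-\langle\Delta F,\Delta R\rangle+3|\Delta R|^2\ge\tfrac12\langle\Delta F,\Delta x\rangle+\tfrac32|\Delta R|^2.$$

We also have $\langle\Delta R,\Delta x\rangle\le\Delta b\,\Delta t+\frac12|\Delta R|^2+\frac12|\Delta z|^2$. Consequently

$$3\Delta b\,\Delta t\ge\tfrac12\langle\Delta F,\Delta x\rangle-\tfrac32|\Delta z|^2,$$

and the first inequality in (6) completes the proof. □

### 4.2 Multiscale line search

Fix $k\ge1$. Cover $Q_0=[-\sqrt n,\sqrt n]^d$ by the grid of mesh $\delta=2\sqrt n\,2^{-k}$, indexed by $\{0,\dots,2^k\}^d$. The *level* of a grid point is the largest $j\le k$ such that $2^j$ divides all its indices. The points of level $k$ are the vertices of $Q_0$.

A point of level $j<k$ has a *parent*, obtained by rounding its indices down to multiples of $2^{j+1}$. The parent has level at least $j+1$ and lies within distance $\sqrt n\,2^j\delta$.

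**Lemma 11** *There is a deterministic rule assigning to each grid point $z$ a number $t(z)\in[0,\sqrt n]$ with $|b(z,t(z))|\le2\delta$. If $z$ has level $j$ and the value at its parent (if any) is known, then $t(z)$ and $R(z,t(z))$ are computed with $O(j+1)$ evaluations of $R$.*

*Proof* We show by downward induction that points of level $j$ can be given $|b|\le\eta_j:=(1+2^{-j-1})\delta$. At level $k$, bisection on $[0,\sqrt n]$ achieves $|b|\le\delta$ in $O(k)$ steps, by (5).

Let $z$ have level $j<k$ and parent $\hat z$. Put

$$T=2n8^j\delta,\qquad t^-=\max\{t(\hat z)-T,0\},\qquad t^+=\min\{t(\hat z)+T,\sqrt n\}.$$

Then $T\ge2\sqrt n\,|z-\hat z|$, and

$$\frac{|z-\hat z|^2}{2T}\le2^{-j-2}\delta=\eta_j-\eta_{j+1}.$$

Since $|b(\hat z,t(\hat z))|\le\eta_{j+1}$, we get $b(z,t^+)\ge-\eta_j$. This follows from (5) if $t^+=\sqrt n$, and from Lemma 10 otherwise. In the same way, $b(z,t^-)\le\eta_j$.

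If $b(z,t^+)\le0$, take $t(z)=t^+$. Failing that, if $b(z,t^-)\ge0$, take $t(z)=t^-$. In the remaining case $b(z,\cdot)$ changes sign on an interval of length at most $2T$. Bisection then achieves $|b|\le\delta$ in $O(\log(T/\delta))=O(j+1)$ steps. □

Let $A:Q_0\to\mathbb R^d$ be the piecewise affine interpolant of the values $a(z,t(z))$ on the standard (Freudenthal) triangulation of the grid. The algorithm will compute only a small part of $A$.

**Lemma 12** *Let $z^i$ be the vertices of a simplex of the triangulation, and let $\bar z=\sum_i\lambda_iz^i$ be a convex combination with $A(\bar z)=0$. Put $x^i=(z^i,t(z^i))$ and $\bar y=\sum_i\lambda_iy(x^i)$. Then $\bar y\in C$ and $\gamma(\bar y)=O(\delta)$.*

*Proof* Write $t^i=t(z^i)$, $y^i=y(x^i)$ and $R^i=R(x^i)=(a^i,b^i)$. We have $\sum_i\lambda_ia^i=0$, $|b^i|\le2\delta$ and $|z^i-z^j|\le\sqrt n\,\delta$. By convexity $\bar y\in C$, and

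$$\bar y=\Big(\bar z,\ \sum_i\lambda_i(t^i-b^i)\Big).$$

The points $x^i$ may be far apart, but we claim that

$$\|F(\bar y)-F(x^i)\|_1=O(\delta)\quad\text{for all } i. \tag{7}$$

Let $x^-$ and $x^+$ be points among the $x^i$ with the least and the greatest $t$-coordinate. If these coordinates differ by at most $2n\delta$, the Lipschitz condition gives $\|F(x^+)-F(x^-)\|_1=O(\delta)$. Otherwise Lemma 10 gives

$$\|F(x^+)-F(x^-)\|_1\le12\sqrt n\,(4\delta+\delta/4).$$

With $\rho=(\sqrt n+2)\delta$, the point $\bar y$ and all the $x^i$ lie in $[x^--\rho\mathbf 1,\,x^++\rho\mathbf 1]$. Their images under $F$ lie in $[F(x^--\rho\mathbf 1),\,F(x^++\rho\mathbf 1)]$. This box has $\|\cdot\|_1$-diameter at most $2\rho+\|F(x^+)-F(x^-)\|_1$, which proves (7).

Now let $y'=(z',t')\in C$. We use in turn the convexity of $g$ with (7), then (4), and then $y^i=x^i-R^i$:

$$\begin{aligned}
\langle F(\bar y),\bar y-y'\rangle+g(\bar y)-g(y')
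&\le\sum_i\lambda_i\big[\langle F(x^i),y^i-y'\rangle+g(y^i)-g(y')\big]+O(\delta)\\
&\le3\sum_i\lambda_i\langle R^i,y^i-y'\rangle+O(\delta)\\
&\le3\sum_i\lambda_i\langle R^i,x^i-y'\rangle+O(\delta).
\end{aligned}$$

Since $\sum_i\lambda_ia^i=0$, the last sum equals $\sum_i\lambda_i\big[\langle a^i,z^i-\bar z\rangle+b^i(t^i-t')\big]$. This is $O(\delta)$ uniformly in $y'$, because $|a^i|=O(1)$ by (5) and $|t^i-t'|\le\sqrt n$. □

### 4.3 Algorithm

By (5), $|A(z)-z|\le\sqrt n/2<|z|$ on $\partial Q_0$. Hence the Brouwer degree $\deg(A,Q_0,0)$ equals $1$. We use three standard properties of the degree: it depends only on boundary values, it is additive under subdivision, and it vanishes when there is no zero.

**Algorithm 2**

**Initialization.** Put $Q:=Q_0$, and compute $t(z)$ and $A(z)$ at its vertices.

**Step 1.** If $Q$ is a single grid cell, find a zero of $A$ in $Q$ and go to Step 4.

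**Step 2.** Divide $Q$ into $2^d$ equal cubes. Compute $t(z)$ and $A(z)$ at the grid points on their boundaries, in decreasing order of level, reusing known values.

**Step 3.** If $A$ has a zero on one of these boundaries, go to Step 4. Otherwise replace $Q$ by one of the $2^d$ cubes with nonzero degree, and return to Step 1.

**Step 4.** Return the point $\bar y$ that Lemma 12 associates with the zero found.

**Theorem 13** *Assume (B1) and (B2). Let $C$ and $g$ be convex, let $F$ be $L$-Lipschitz with $L$ known, and let $0<\varepsilon\le L/2$. For a suitable $k=\log_2(L/\varepsilon)+O(1)$, Algorithm 2 returns an $\varepsilon$-solution. The number of evaluations of $F$, and of convex problems (3), is $O((L/\varepsilon)^{n-2})$ if $n\ge3$ and $O(\log^2(L/\varepsilon))$ if $n=2$.*

*Proof* The restriction of $A$ to the boundary of a grid cube is determined by its values at the grid points on that boundary. So Step 3 needs no further evaluation. By additivity, the current cube always has nonzero degree. If it is a single cell, it contains a zero and $A$ is known on all of it. Lemma 12 now gives $\gamma(\bar y)=O(L2^{-k})$ in the original scale, which determines $k$.

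Consider Step 2 for a cube $Q$ of side $2^s\delta$, where $1\le s\le k$. The set $Z$ of points to be treated consists of the grid points of $Q$ having some index divisible by $2^{s-1}$. Its points of level at least $s$ are the vertices of $Q$, which were treated earlier.

If $z\in Z$ has level $s-1$, its parent is a vertex of $Q$. If its level is smaller, its parent lies in $Q$ and keeps every index divisible by $2^{s-1}$, so it lies in $Z$. Thus every parent is available when it is needed.

The set $Z$ has at most $3d(2^{s-j}+1)^{d-1}$ points of level $j$. For $d\ge2$, Lemma 11 bounds the cost of the step by

$$O\Big(\sum_{j<s}(j+1)2^{(s-j)(d-1)}\Big)=O\big(2^{s(d-1)}\big).$$

For $d=1$ only the midpoint of $Q$ is new, and the cost is $O(s)$. The initialization costs $O(k)$. Summing over $s\le k$ gives $O(2^{k(n-2)})$ for $n\ge3$ and $O(k^2)$ for $n=2$. □

## 5 Lower bounds

Here an algorithm knows $L$, $\varepsilon$, $C$ and $g$. It may use randomness and unlimited computation, and it evaluates $F$ at no more than $T$ adaptively chosen points. We first recall two query lower bounds.

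**Proposition 14** (Chen and Teng [11, Theorem 2.2]) *Fix $d\ge2$. Consider the functions $\beta:\{1,\dots,M\}^d\to\{0,\pm e^1,\dots,\pm e^d\}$ such that $\nu+\beta(\nu)$ always lies in the grid, and $\|\beta(\nu)-\beta(\nu')\|_\infty\le1$ whenever $\|\nu-\nu'\|_\infty\le1$. Each has a zero, and a randomized algorithm that finds one needs $\Omega(M^{d-1})$ expected queries in the worst case.*

A *herringbone* on $\{1,\dots,M\}^2$ consists of a path from $(1,1)$ to $(M,M)$ with steps $e^1$ and $e^2$, together with a marked point on it. A query off the path tells on which side of the path the queried point lies. A query on the path either identifies the marked point or gives the next step towards it.

**Proposition 15** (Etessami et al. [15, Theorem 4.1 and its proof]) *A randomized algorithm that finds the marked point of a herringbone needs $\Omega(\log^2M)$ expected queries in the worst case.*

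The next lemma adapts Smale's construction [14]. From now on, $d=n-1$, $\lambda=L/(2n^3)$ and $\chi(s)=\max\{-1,\min\{s,1\}\}$.

**Lemma 16** *Let $K\subseteq[0,1]^d$ be nonempty and compact. Let $f:\mathbb R^d\to\mathbb R^d$ satisfy $\|f(z)\|_\infty\le\lambda$ and $\|f(z)-f(z')\|_\infty\le\lambda\|z-z'\|_\infty$. Put $\iota(z)=(z/d,\,1-\sum_iz_i/d)$, $C=\iota(K)$, $g\equiv0$ and*

$$F(x)=\big(f(dx_1,\dots,dx_d),0\big)+d\lambda\Big(1+\sum_{i=1}^nx_i\Big)\mathbf 1.$$

*Then $F$ is non-negative, increasing and $L$-Lipschitz on $I$. The set $C$ has the form (1) with continuous increasing $r$ and $h$, and*

$$\gamma(\iota(z))=\frac1d\max_{z'\in K}\langle f(z),z-z'\rangle\quad\forall z\in K. \tag{8}$$

*Proof* Non-negativity follows from $\|f\|_\infty\le\lambda$. If $x\le x'$, each component of the first term of $F$ changes by at most $d\lambda\|x'-x\|_\infty$, while each component of the second increases by $d\lambda\|x'-x\|_1$. So $F$ is increasing. Its Lipschitz constant is at most $(d^2+n^2d)\lambda\le L$. All points of $C$ have coordinate sum $1$, which gives (8).

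Finally, put $r(x)=\min_{c\in C}\max_i(x_i-c_i)$ and $h(x)=\max_{c\in C}\min_i(x_i-c_i)$. Then $r(x)\le0\le h(x)$ means that $c'\le x\le c$ for some $c,c'\in C$. As $c$ and $c'$ have equal coordinate sums, this is equivalent to $x\in C$. □

**Theorem 17** *Let $L/\varepsilon$ be sufficiently large in terms of $n$. Suppose that an algorithm returns an $\varepsilon$-solution with probability at least $2/3$ on every solvable instance of a class below. In each class $g\equiv0$, and $F$ is increasing and $L$-Lipschitz.*

(i) *For $n\ge2$, $F\ge0$ and $C$ of the form (1), we have $T=\Omega((L/\varepsilon)^{n-1})$.*

(ii) *For $n\ge3$, $F\ge0$ and convex $C$ of the form (1), we have $T=\Omega((L/\varepsilon)^{n-2})$.*

(iii) *For $n=2$ and convex $C$, we have $T=\Omega(\log^2(L/\varepsilon))$.*

*Proof* (i) Let $\eta=2d\varepsilon$. We may assume $\eta\le\lambda/12$. Put

$$K=\{z\in[0,1]^d\mid z_1\le\tfrac13\text{ or }z_1\ge\tfrac23\},\qquad\varphi_0(z)=\eta\,\chi(6z_1-3).$$

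The part of $K$ where $z_1\le1/3$ contains $J=\Omega((L/\varepsilon)^d)$ disjoint open cubes $U_c=\{z\mid\|z-c\|_\infty<2\eta/\lambda\}$. For each centre $c$, apply Lemma 16 to $f=\varphi_ce^1$, where

$$\varphi_c(z)=\varphi_0(z)+\max\{0,\ \eta-\tfrac\lambda2\|z-c\|_\infty\}.$$

This is allowed because $|\varphi_c|\le\eta$ and $6\eta+\lambda/2\le\lambda$. Since $\varphi_c(c)=0$, the point $\iota(c)$ is a solution. For $z\in K\setminus U_c$, formula (8) gives $\gamma(\iota(z))\ge2\eta/(3d)>\varepsilon$.

Fix the random choices of the algorithm and answer its queries using $\varphi_0$. The queries touch at most $T$ of the cubes, and the output lies in at most one set $\iota(U_c)$. For every other $c$, the run on $\varphi_c$ is identical and fails. Averaging over $c$ and the random choices gives $(T+1)/J\ge2/3$.

(ii) Let $\eta=4d\varepsilon$ and $M=\lfloor\lambda/(3d\eta)\rfloor$, and take $\beta$ as in Proposition 14. Extend $\beta$ to $\mathbb Z^d$ as follows. For $\nu$ outside the grid, let $i$ be the first index with $\nu_i\notin[1,M]$. Put $\beta(\nu)=e^i$ if $\nu_i\le0$, and $\beta(\nu)=-e^i$ if $\nu_i>M$.

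On all of $\mathbb Z^d$, $\beta(\nu)=e^i$ implies $\nu_i\le M-1$, and $\beta(\nu)=-e^i$ implies $\nu_i\ge2$. Together with the hypothesis on $\beta$ and the definition of the extension, this shows that no unit cell carries both $e^i$ and $-e^i$.

Let $\tilde\beta$ be the multilinear interpolant of $\beta$, and put $f(z)=-\eta\,\tilde\beta(3Mz-M\mathbf 1)$. Its Lipschitz constant for $\|\cdot\|_\infty$ is at most $3dM\eta\le\lambda$, and one evaluation needs at most $2^d$ queries to $\beta$. The preceding paragraph gives

$$f_i(z)>0\Rightarrow z_i\ge\tfrac13,\qquad f_i(z)<0\Rightarrow z_i\le\tfrac23. \tag{9}$$

Since no cancellation occurs in the interpolation, we also have

$$\|f(z)\|_1=\eta\ \text{ unless a cell containing } 3Mz-M\mathbf 1 \text{ has a vertex where }\beta=0. \tag{10}$$

Apply Lemma 16 with $K=[0,1]^d$. The instance is solvable, because $C$ is compact and convex and $F$ is continuous. By (8) and (9), $\gamma(\iota(z))\ge\|f(z)\|_1/(3d)$. By (10), an $\varepsilon$-solution therefore reveals a zero of $\beta$ after $O(1)$ more queries.

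A zero can be verified, so repeating the algorithm until it succeeds finds one with $O(T+1)$ expected queries. Proposition 14 gives $T=\Omega(M^{d-1})$.

(iii) Let $\eta=16\varepsilon$ and $M=\lfloor L/(64\eta)\rfloor$, and take a herringbone. For each integer $s\in[2,2M]$, the path has exactly one point $(i,j)$ with $i+j=s$. Put $\varphi(s)=i-j$ for this point. Extend $\varphi$ linearly between integers and by zero outside $[2,2M]$. It is $1$-Lipschitz, and $|\varphi|\le M$. Let $s^*$ correspond to the marked point.

For $x\in I$, put $\xi=x_1-x_2$, $\zeta=x_1+x_2-1$, $s=M+4M\xi$ and $\theta=8M\zeta$. Define

$$C=\{x\mid|\xi|\le\tfrac12,\ |\zeta|\le\tfrac12\},\qquad F(x)=\eta\big(\chi(\alpha+\sigma),\,\chi(\alpha-\sigma)\big),$$

where $\alpha=\theta-\varphi(s)$ and $\sigma=\chi(s-s^*)$. Increasing one coordinate of $x$ by $\tau$ increases $\theta$ by $8M\tau$, and changes each of $\varphi(s)$ and $\sigma$ by at most $4M\tau$. Hence $F$ is increasing, with Lipschitz constant at most $64M\eta\le L$. The instance is solvable as in (ii).

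One evaluation of $F$ needs $O(1)$ herringbone queries. Indeed, for each $s'\in\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$ in $[2,2M]$, query the grid points with $i+j=s'$ and $|i-j-\theta|\le3$. Either we find the path point, and so learn $\varphi(s')$ and $\chi(s'-s^*)$, or we learn that $|\theta-\varphi(s')|>3$, together with the sign. In the latter case $|\alpha|>2$ and $F(x)=\pm\eta\mathbf 1$ with known sign. For $s'\notin[2,2M]$ both values are known in advance. If they are known at both integers, linear interpolation gives $F(x)$.

For $x,x'\in C$ we have

$$\langle F(x),x-x'\rangle=\tfrac12(F_1+F_2)(\zeta-\zeta')+\tfrac12(F_1-F_2)(\xi-\xi').$$

If $F_1+F_2>0$, then $\alpha>0$, so $\zeta>-1/8$. If $F_1-F_2>0$, then $s>s^*$, so $\xi>-1/4$. Negative signs likewise give $\zeta<1/8$ and $\xi<1/4$. Therefore

$$\gamma(x)\ge\tfrac18\big(|F_1+F_2|+|F_1-F_2|\big)=\tfrac14\|F(x)\|_\infty.$$

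An $\varepsilon$-solution thus has $|\alpha|+|\sigma|\le1/4$. It follows that $|s-s^*|\le1/4$ and $|\theta-\varphi(s^*)|\le1/4$, so rounding yields the marked point. We conclude as in (ii), using Proposition 15. □

The monotonic program of [3] amounts to minimizing $\gamma$. The next result shows that, under (B1) and (B2), minimizing $\gamma$ is strictly harder than the task solved in Theorem 8(iv).

**Proposition 18** *Let $L/\varepsilon$ be sufficiently large. Suppose that an algorithm returns $x\in C$ with $\gamma(x)\le\min_C\gamma+\varepsilon$, with probability at least $2/3$, on all instances satisfying (B1) and (B2) with $L$-Lipschitz $F$, solvable or not. Then $T=\Omega((L/\varepsilon)^n)$.*

*Proof* By scaling, take $L=n+1$. Let $B=[3/4,1]^n$, $C=\{0\}\cup B$ and $\varphi_0(x)=\sum_ix_i-n/2$. Put $g(0)=0$, and $g(x)=n/2-x_1\varphi_0(x)\ge0$ on $B$. Choose $\Omega(\varepsilon^{-n})$ disjoint open cubes of half-side $2\varepsilon$ in $B$. For each centre $c$, let

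$$F=(\varphi_0-\kappa_c)e^1,\qquad\kappa_c(x)=\max\{0,\,2\varepsilon-\|x-c\|_\infty\}.$$

This mapping is increasing and $L$-Lipschitz, and $F_1>0$ on $B$. Hence $m(F(x),I)=0$ and $\gamma(x)=n/2-x_1\kappa_c(x)$ on $B$, while $\gamma(0)=n/2$. Thus $\gamma(c)\le n/2-3\varepsilon/2$, and $\gamma=n/2$ outside the cube around $c$. The output must lie in that cube, and the counting argument of Theorem 17(i) applies. □

**Remark 19** The constructions in Theorem 17(i) and (ii) can also be carried out with $d=n$ and used directly, without Lemma 16. They then give $\Omega((L/\varepsilon)^n)$ for general $C$ and $\Omega((L/\varepsilon)^{n-1})$ for convex $C$, when $F$ is merely Lipschitz. So (B1) cannot be removed from Theorem 8(iv) or Theorem 13, whatever algorithm is used. □

## 6 Applications

### 6.1 Nash–Cournot equilibrium model

Let firm $j$ choose its output $x_j$ in a nonempty compact set $C_j\subseteq[0,1]$, at a lower semicontinuous cost $c_j(x_j)$. This allows set-up costs, minimum production levels and indivisible units. Its price is $P_j(x_j)-F_j(x)$, where $P_j$ is continuous and $F_j$ is increasing and independent of $x_j$. The linear prices of [3, Section 4.1] correspond to $P_j(x_j)=\alpha_j-\beta_jx_j$ and $F_j(x)=\beta_j\sum_{i\ne j}x_i$. The *regret* of a firm is the largest gain it can obtain by a unilateral deviation.

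**Corollary 20** *In this model, let $F$ be $L$-Lipschitz and $0<\varepsilon\le L$. With $O((L/\varepsilon)^{n-1})$ evaluations of $F$ and one-dimensional minimizations, one can find a profile with total regret at most $\varepsilon$, or prove that no pure Nash equilibrium exists.*

*Proof* Take $C=\prod_jC_j$ and $g(x)=\sum_j\big(c_j(x_j)-x_jP_j(x_j)\big)$. Since $F_j$ does not depend on $x_j$, the total regret at $x$ is $\gamma(x)$. Each subproblem (2) separates into $n$ one-dimensional problems. Apply Theorem 8(iv). □

This function $g$ contains the revenue with a negative sign, so it is in general not increasing. The freedom allowed by (B2) is therefore needed even for linear prices.

### 6.2 Roots of increasing mappings

Following [12], call $F:I\to\mathbb R^n$ *positive-switching* if $F_i(x)\le0$ when $x_i=0$ and $F_i(x)\ge0$ when $x_i=1$. An *$\varepsilon$-root* is a point with $\|F(x)\|_\infty\le\varepsilon$. Open Question 1 of [12] asks whether, for $n\ge3$, polylogarithmically many evaluations suffice to find an $\varepsilon$-root of a Lipschitz positive-switching mapping with $F_i$ increasing in $x_j$ for all $j\ne i$. The answer is negative, even if $F_i$ is also increasing in $x_i$.

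**Corollary 21** *Fix $n\ge3$. As $L/\varepsilon\to\infty$, finding an $\varepsilon$-root of an increasing, $L$-Lipschitz, positive-switching mapping takes $\Theta((L/\varepsilon)^{n-2})$ evaluations. This holds both for deterministic algorithms and for randomized ones with success probability $2/3$.*

*Proof* For the upper bound, apply Theorem 13 to $C=I$, $g\equiv0$ and the increasing $3L$-Lipschitz mapping $\hat F(x)=F(\Pi(3x-\mathbf 1))$. If $\hat F_i(x)>0$, then $x_i>1/3$. If $\hat F_i(x)<0$, then $x_i<2/3$. Hence $\gamma(x)\ge\|\hat F(x)\|_1/3$, and an $(\varepsilon/3)$-solution $x$ gives the $\varepsilon$-root $\Pi(3x-\mathbf 1)$.

For the lower bound, take $f$ from the proof of Theorem 17(ii), and write $z=(x_1,\dots,x_d)$. Define

$$F_n(x)=\lambda\Big(\sum_{i\le d}x_i+3dx_n-2d\Big),\qquad F_i(x)=\operatorname{median}\{\lambda(x_i-1),\ f_i(z)+F_n(x),\ \lambda x_i\}\quad(i\le d).$$

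All three arguments of the median are increasing, so $F$ is increasing. It is positive-switching, and its Lipschitz constant is at most $n(4d+1)\lambda\le L$.

Let $x$ be an $\varepsilon$-root, where $\varepsilon<\lambda/3$, and suppose that $\|f(z)\|_1=\eta=4d\varepsilon$. Then $|f_i(z)|\ge4\varepsilon$ for some $i$. If $f_i(z)>0$, both $f_i(z)+F_n(x)$ and $\lambda x_i$ exceed $\varepsilon$, by (9). Thus $F_i(x)>\varepsilon$, a contradiction. The case $f_i(z)<0$ is symmetric. By (10), every $\varepsilon$-root reveals a zero of $\beta$, and Proposition 14 applies as before. □

## 7 Conclusion

For an increasing cost mapping, a lower semicontinuous $g$ and a compact $C$, problem (MVI) reduces exactly to a search in $n-1$ variables. When the mapping is also Lipschitz and $n$ is fixed, our two algorithms use an optimal number of evaluations up to constant factors, for general and for convex data respectively. The bounds do not include the work of solving the auxiliary minimization problems, which depends on how $C$ and $g$ are represented. We have not optimized the dependence of the constants on $n$.
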